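# A short proof that stochastic K-adaptability is NP-hard for every fixed $k\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Discrete Min-E-Min Problem, $k$ feasible solutions are prepared in advance, and the cheapest one is used once a random linear objective has been revealed. Buchheim and Pruente proved that minimizing the expected cost is strongly NP-hard for every fixed $k\ge2$, even if all binary vectors are feasible. They use different constructions for $k=2$ and for $k\ge 3$. We replace both by one identity: when the scenarios are the rows of the oriented incidence matrix of a graph, the optimal value is the negative of the size of a maximum $k$-cut. The resulting instances have costs in $\{-1,0,1\}$, with only two nonzero costs per variable. Together with a set cover construction for $k$ given in the input, the identity yields all of their hardness theorems for this problem. A variant rules out constant-factor approximation for $k=2$, unless $\mathrm P=\mathrm{NP}$, when a feasible solution selects one item from each of several disjoint groups.

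## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the feasible set of a linear optimization problem

$$\min\ \xi^\top x\quad\text{s.t. } x\in X. \tag{P}$$

Suppose that $\xi$ is drawn from finitely many scenarios $\xi_1,\dots,\xi_l\in\mathbb Q^n$. In the K-adaptability approach, which goes back to Bertsimas and Caramanis [2] in robust optimization, one commits to $k$ solutions before the draw and chooses among them afterwards. Buchheim and Pruente [4] studied the expected cost of this choice. After absorbing the probabilities into the scenarios, as they do, the problem reads

$$\min\ \sum_{j=1}^l\min\{\xi_j^\top x_1,\dots,\xi_j^\top x_k\}\quad\text{s.t. } x_1,\dots,x_k\in X. \tag{mEm}$$

Their main result is that (mEm) is strongly NP-hard even when (P) is trivial. This holds for every fixed $k\ge2$ with $X=\{0,1\}^n$ [4, Theorem 4]. If $k$ belongs to the input, it also holds for sets $X$ of polynomial size [4, Theorem 3]. Malaguti, Monaci and Pruente [14] later extended the model to uncertain feasible sets.

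Problems of this form had been studied as *segmentation problems* by Kleinberg, Papadimitriou and Raghavan [12]. The earlier work closest to our argument is Feige's hardness proof for hypercube 2-segmentation [7], which corresponds to $k=2$ and costs in $\{-1,1\}$. He starts from the oriented incidence matrix of a Maximum Cut instance and replaces its zeros by Hadamard codes. Alon and Naor [1] use incidence matrices to relate maximum cuts to the cut norm. Related reductions for data with missing entries are due to Wulff, Urner and Ben-David [16] and Bonizzoni et al. [3], starting from cut problems, and to Eiben et al. [6], starting from 3-coloring.

**Contribution** We prove the theorem for fixed $k$ with one construction and one displayed calculation, valid for all $k\ge2$. The use of the incidence matrix is not new, as the references above show. Our observation is that the unmodified matrix turns (mEm) exactly into the Maximum $k$-Cut Problem: once the scenarios are assigned to the solutions, the objective splits into independent terms, one per edge. The only external facts needed are the two that are also used in [4], the hardness of Maximum Cut and of Vertex Coloring.

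The same identity gives Theorems 6 and 7 and Corollary 1 of [4]. For completeness, we derive their Theorems 3, 5, 8 and 9, where $k$ is not fixed, from a single construction, which is a shifted version of one of theirs. Finally, membership in APX for $k=2$ is left open in [4]. A variant of our calculation gives a negative answer, unless $\mathrm P=\mathrm{NP}$, using a different but still trivial problem (P).

**Outline** Section 2 fixes the notation. The main proof is that of Theorem 2 in Section 3.1. Sections 3.2 and 3.3 collect the consequences, and Section 3.4 compares the proof with its predecessors. Section 4 gives a summary.

## 2 Preliminaries

**Definition 1** The *Discrete Min-E-Min Problem* is Problem (mEm), where the solutions $x_1,\dots,x_k$ may coincide. We denote its optimal value by $\mathrm{opt}$. The *Discrete Min-E-Min Decision Problem* asks whether $\mathrm{opt}$ is at most a given rational threshold.

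To obtain instances with explicit probabilities, give each of our scenarios probability $1/l$ and divide the threshold by $l$.

Write $[k]=\{1,\dots,k\}$. Every scenario chooses its solution independently of the others, so for all $x_1,\dots,x_k$ we have

$$\sum_{j=1}^l\ \min_{i\in[k]}\xi_j^\top x_i\;=\;\min_{c\colon[l]\to[k]}\ \sum_{j=1}^l\xi_j^\top x_{c(j)}. \tag{1}$$

For a graph $G=(V,E)$ and a map $c\colon V\to[k]$, let $\operatorname{cut}(c)$ be the number of edges whose endpoints receive different values. Let $\operatorname{mc}_k(G)$ be the maximum of $\operatorname{cut}(c)$ over all such maps. We reduce from two classical NP-complete problems.

- *Set Cover* [11]: given subsets $s_1,\dots,s_n$ of a finite set $U$ and a number $k\in[n]$, decide whether at most $k$ of the subsets cover $U$.
- *Maximum $k$-Cut*, for any fixed $k\ge2$: given a simple graph $G=(V,E)$ and a positive integer $b\le|E|$, decide whether $\operatorname{mc}_k(G)\ge b$. For $k=2$ this is unweighted Maximum Cut [9]. For $k\ge3$ it contains Vertex Coloring with $k$ colors [8] as the case $b=|E|$.

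## 3 Complexity Results

### 3.1 NP-hardness

We begin with the easier setting, in which $k$ belongs to the input. The construction is the one from [4, Theorem 9], with all costs increased by one.

**Theorem 1** *With $k$ given in the input, the Discrete Min-E-Min Decision Problem is strongly NP-hard, even if $X$ consists of the $n$ unit vectors and all scenarios lie in $\{0,1\}^n$.*

*Proof* Given an instance of Set Cover, introduce a scenario $\xi_u$ for each $u\in U$, with $(\xi_u)_j=0$ if $u\in s_j$ and $(\xi_u)_j=1$ otherwise. The objective value of the unit vectors with indices $j_1,\dots,j_k$ is $|U\setminus(s_{j_1}\cup\dots\cup s_{j_k})|$. Hence $\mathrm{opt}\le0$ if and only if at most $k$ of the sets cover $U$. $\square$

We now turn to the main theorem.

**Theorem 2** *Let $k\ge2$ be fixed. The Discrete Min-E-Min Decision Problem with $X=\{0,1\}^n$ is strongly NP-hard. This holds even if every variable has cost $1$ in one scenario, cost $-1$ in another, and cost $0$ in all others.*

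*Proof* Let $G=(V,E)$ and $b$ form an instance of Maximum $k$-Cut, and orient the edges arbitrarily. Put $X=\{0,1\}^E$ and define a scenario for each $v\in V$ by

$$(\xi_v)_e=\begin{cases}\ \ \,1&\text{if $e$ enters $v$,}\\-1&\text{if $e$ leaves $v$,}\\ \ \ \,0&\text{otherwise.}\end{cases}$$

For every $c\colon V\to[k]$, collecting terms by edges gives

$$\sum_{v\in V}\xi_v^\top x_{c(v)}\;=\sum_{e=(u,v)\in E}\Big((x_{c(v)})_e-(x_{c(u)})_e\Big). \tag{2}$$

Fix $c$ and minimize over $x_1,\dots,x_k\in X$. No two summands on the right share a variable. The summand of $e=(u,v)$ vanishes if $c(u)=c(v)$. Otherwise it is the difference of two distinct binary variables and has minimum $-1$. Thus the minimum of (2) is $-\operatorname{cut}(c)$. Minimizing also over $c$ and using (1), we obtain

$$\mathrm{opt}=-\operatorname{mc}_k(G). \tag{3}$$

The threshold $-b$ completes the reduction. It takes polynomial time, and all costs and the threshold are integers of absolute value at most $|E|$. $\square$

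The number of nonzero costs per variable cannot be lowered. If $X=\{0,1\}^n$ and each variable has nonzero cost in at most one scenario, then setting exactly the variables with a negative cost to one is optimal in all scenarios simultaneously.

### 3.2 Inapproximability

For non-negative objective values, an $\alpha$-approximation algorithm returns a solution of value at most $\alpha\cdot\mathrm{opt}$, so it decides whether $\mathrm{opt}=0$. The instances in the proof of Theorem 1 therefore give [4, Theorem 5].

**Corollary 1** *Let $k$ be given in the input. Unless $\mathrm P=\mathrm{NP}$, the Discrete Min-E-Min Problem is not in APX, even for $|X|=n$ and non-negative scenarios.*

For fixed $k\ge3$, it suffices to add a constant to each scenario. This gives [4, Theorem 6 and Corollary 1].

**Corollary 2** *Let $k\ge3$ be fixed. Deciding whether $\mathrm{opt}=0$ is NP-hard, even if $X=\{x\in\{0,1\}^n\mid x_n=1\}$ and $\xi_j^\top x\ge0$ for all $j$ and all $x\in X$. Hence this special case is not in APX unless $\mathrm P=\mathrm{NP}$.*

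*Proof* In the proof of Theorem 2, append a variable fixed to one, whose cost in scenario $v$ is the out-degree of $v$. The cost of $x$ in this scenario becomes

$$\sum_{e\text{ enters }v}x_e+\sum_{e\text{ leaves }v}(1-x_e)\;\ge\;0.$$

The out-degrees sum to $|E|$, so (3) turns into $\mathrm{opt}=|E|-\operatorname{mc}_k(G)$. This is zero exactly when $G$ is $k$-colorable. $\square$

When $\mathrm{opt}$ is negative, an $\alpha$-approximation means a solution of value at most $\mathrm{opt}/\alpha$. With this convention, we recover [4, Theorem 7].

**Corollary 3** *For $k=2$ and $X=\{0,1\}^n$, computing an $\alpha$-approximation is NP-hard for every fixed $\alpha\in[1,17/16)$.*

*Proof* Take the instance from Theorem 2 and a solution of value $z\le\mathrm{opt}/\alpha$. Let $c$ assign a cheapest of its two vectors to each scenario. By (2) and (3),

$$\operatorname{cut}(c)\ge-z\ge\operatorname{mc}_2(G)/\alpha.$$

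Non-negative edge weights can be included by multiplying the costs of variable $e$ by the weight of $e$. By Håstad [10], approximating Maximum Cut within any fixed factor below $17/16$ is NP-hard. $\square$

Applying the calculation behind Theorem 2 to hypergraphs excludes every constant factor for $k=2$. The feasible set changes, but (P) can still be solved by picking the cheapest variable in each group.

**Theorem 3** *Let $k=2$. Suppose that the variables are partitioned into groups and that $X$ consists of the binary vectors with exactly one entry $1$ in each group. Deciding whether $\mathrm{opt}=0$ is NP-hard, even for scenarios in $\{0,1\}^n$. Hence this special case is not in APX unless $\mathrm P=\mathrm{NP}$.*

*Proof* Given a family $E$ of non-empty subsets of a finite set $V$, it is NP-complete to decide whether some $c\colon V\to[2]$ is non-constant on every $e\in E$ [13, 8]. Introduce a group $\{x_{e,v}\mid v\in e\}$ for each $e\in E$, and define a scenario for each $v\in V$ by $\xi_v^\top x=\sum_{e\ni v}x_{e,v}$. Then

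$$\sum_{v\in V}\xi_v^\top x_{c(v)}=\sum_{e\in E}\ \sum_{v\in e}(x_{c(v)})_{e,v}.$$

For fixed $c$, the inner sums involve different groups and can be minimized independently. If $c$ is constant on $e$, the inner sum equals one. Otherwise each $x_i$ can select an element $v\in e$ with $c(v)\ne i$, which makes the inner sum zero. By (1), $\mathrm{opt}$ is thus the minimum, over all $c$, of the number of sets on which $c$ is constant. $\square$

*Remark 1* The conclusions about APX persist if objective values are required to be positive. In Corollaries 1 and 2 and Theorem 3, the constructed optimum is either zero or at least one, and some sum of variables equals one throughout $X$. We can therefore add the constant $1/(2\lceil\alpha\rceil l)$ to the cost in each scenario. An $\alpha$-approximation then has value below one exactly if the original optimum was zero.

*Remark 2* For $k=2$, the instance in Corollary 2 has optimal value $|E|-\operatorname{mc}_2(G)$, which is the optimum of the Min-UnCut Problem. A recent preprint [15] states that approximating this number is NP-hard for every constant factor. Granting that result, the conclusion about APX in Corollary 2 extends to $k=2$. Bonizzoni et al. [3] obtained the corresponding statement for Minimum Error Correction under the Unique Games Conjecture. None of our theorems or corollaries depends on [15].

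### 3.3 Parameterized Complexity

The construction for Theorem 1 also covers [4, Theorems 8 and 9].

**Corollary 4** *Even for $|X|=n$, the Discrete Min-E-Min Decision Problem is W[2]-hard in the parameter $k$ and W[1]-hard in the parameter $n-k$.*

*Proof* Parameterized by the solution size, Dominating Set is W[2]-hard and Independent Set is W[1]-hard [5]. Consider a graph on the vertex set $[n]$. If $U=[n]$ and $s_j$ is the closed neighborhood of $j$, the set covers are the dominating sets. If $U$ is the edge set and $s_j$ consists of the edges at $j$, then a cover by at most $k$ sets exists exactly if there is an independent set of size $n-k$. The reduction in Theorem 1 preserves both $n$ and $k$. $\square$

### 3.4 Connection to Earlier Proofs

The proof of [4, Theorem 4] has one variable per vertex. Its scenarios are the rows of $A-I$ for $k\ge3$ and the rows of $-L$ for $k=2$, where $A$ and $L$ are the adjacency matrix and the Laplacian of $G$. Each construction requires two implications, one of which must recover a coloring or a cut from arbitrary vectors $x_1,\dots,x_k$.

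This recovery takes more than reading off the supports of the vectors. For example, let $k=2$ and let $G$ be a path on three vertices. Take $x_1=0$, and let $x_2$ be the unit vector of the middle vertex. The objective value is $-2$, which should certify a cut with at least one edge, but the support of $x_1$, which is the set used in [4], is empty.

The reduction in [4] is nevertheless correct, and (2) supplies the missing step. If $B$ is the matrix with our rows $\xi_v^\top$, then $L=BB^\top$. Applying (2), which holds for arbitrary real vectors, to $-B^\top x_i\in\{-1,0,1\}^E$ bounds their objective from below by $-2\operatorname{cut}(c)$, where $c$ attains the minimum in (1). Working with $B$ itself, this step alone proves the theorem for every $k$. It also removes the vertex degrees from the costs. The price is that we use $|E|$ variables instead of $|V|$.

Feige's proof [7] concerns $k=2$, where it gives hardness even without zero costs. For this it needs copies of the vertices, norm estimates for Hadamard codes, and the rounding of a fractional cut. Since (mEm) permits zero costs, all three can be dropped, and his estimates are replaced by the equality (3).

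## 4 Conclusion

With one scenario per vertex and one variable per edge, the Discrete Min-E-Min Problem over $\{0,1\}^n$ contains Maximum $k$-Cut as a special case. This proves its strong NP-hardness for all fixed $k\ge2$ at once, and the inapproximability results of Buchheim and Pruente for fixed $k$ follow from the same identity.

## References

1. Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. 35(4), 787–803 (2006)
2. Bertsimas, D., Caramanis, C.: Finite adaptability in multistage linear optimization. IEEE Trans. Automat. Control 55(12), 2751–2766 (2010)
3. Bonizzoni, P., Dondi, R., Klau, G.W., Pirola, Y., Pisanti, N., Zaccaria, S.: On the Minimum Error Correction problem for haplotype assembly in diploid and polyploid genomes. J. Comput. Biol. 23(9), 718–736 (2016)
4. Buchheim, C., Pruente, J.: K-adaptability in stochastic combinatorial optimization under objective uncertainty. European J. Oper. Res. 277(3), 953–963 (2019). Theorem numbers refer to the preprint version.
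5. Downey, R.G., Fellows, M.R.: Parameterized Complexity. Springer (1999)
6. Eiben, E., Ganian, R., Kanj, I., Ordyniak, S., Szeider, S.: The parameterized complexity of clustering incomplete data. arXiv:1911.01465 (2019)
7. Feige, U.: NP-hardness of hypercube 2-segmentation. arXiv:1411.0821 (2014)
8. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979), Problems GT4 and SP4
9. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theoret. Comput. Sci. 1(3), 237–267 (1976)
10. Håstad, J.: Some optimal inapproximability results. J. ACM 48(4), 798–859 (2001)
11. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum (1972)
12. Kleinberg, J., Papadimitriou, C., Raghavan, P.: Segmentation problems. J. ACM 51(2), 263–280 (2004)
13. Lovász, L.: Coverings and colorings of hypergraphs. In: Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, pp. 3–12 (1973)
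14. Malaguti, E., Monaci, M., Pruente, J.: K-adaptability in stochastic optimization. Math. Program. 196, 567–595 (2022)
15. OpenAI: Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math (2026)
16. Wulff, S., Urner, R., Ben-David, S.: Monochromatic bi-clustering. In: Proc. ICML, PMLR 28(2), 145–153 (2013)
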